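\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1.2in]{geometry}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\title{Adversarial Training with Softmax Policies Converges Globally in Zero-Sum Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies policy gradient training against a best-responding opponent in zero-sum discounted stochastic games. Wang and Klabjan showed that the max-min objective of such training has no spurious local maxima when the variables are the action probabilities and the initial state is uniform. We prove that the training itself converges to the global maximum, for unregularized tabular softmax policies, from every initialization and every initial state distribution. This includes distributions for which spurious local maxima exist. The result concerns the last iterate and allows sampled gradients and inexact best responses. A weighted average of the responses supplies an equilibrium strategy for the opponent in the same run. With exact gradients and an initial distribution of full support, the error after $t$ steps is $O(t^{-1/2}\log t)$, and we give a game in which no choice of step sizes attains $o(t^{-1/2})$.
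\end{abstract}

\section{Introduction}

A common way to train an agent for a competitive task is to let an opponent exploit its current policy, and then to improve the policy slightly against that opponent. In a zero-sum stochastic game, this is gradient ascent on the worst-case return $F(f)=\min_g v^{f,g}$ of the policy $f$. The function $F$ is neither concave nor differentiable, so it is not clear that the procedure finds a Nash Equilibrium strategy.

Wang \& Klabjan \cite{wk} use this procedure inside an inverse reinforcement learning algorithm. They justify it by their Proposition 1: if the initial state is uniform, then a policy with no feasible strict ascent direction is a global maximizer of $F$. Three gaps separate this statement from convergence of the training. The policies that are trained have softmax outputs, whose gradients vanish near every deterministic policy, optimal or not. A step computed against one best response can lower $F$ to first order in the step size, because the opponent then switches to another. Finally, the statement is false for a general initial distribution, and in that case the opponent helps to decide which states the agent practices in.

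We close these gaps for tabular softmax policies, and make three contributions. First, we prove that $F$ converges to its global maximum along the iterates, with no regularization, no forced exploration of the agent's actions, and no condition on the initial distribution or on the equilibria (Theorem 1). The main step shows that the worst-case value of \emph{every} state is almost nondecreasing over arbitrarily long periods, however unevenly the states are updated. Second, we show that the same run yields an equilibrium strategy for the opponent, for which \cite{wk} trains a second time. Lastly, for initial distributions of full support, which include the setting of \cite{wk}, we determine the last-iterate rate up to a logarithmic factor (Theorem 2 and Proposition 3). It is $t^{-1/2}$, whereas the rate without an opponent is $t^{-1}$.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the algorithm and proves its convergence, Section 5 treats the rate, and Section 6 lists what remains open.

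\section{Related Work}

For a single agent, Agarwal et al.\ \cite[Theorem 5.1]{aklm} prove that exact softmax gradient ascent converges globally when the initial distribution has full support. Mei et al.\ \cite{mei} obtain the rate $t^{-1}$, and Liu et al.\ \cite{liu} extend it to every constant step size. The number of iterations can nevertheless be exponential \cite{lwcc}. Robertson et al.\ \cite{rob} prove convergence of REINFORCE in finite-horizon Markov decision processes (MDPs) by showing that it samples every action infinitely often. From \cite{aklm} we take the plan of proving first that the values converge and then that the limit is optimal, together with the conservation of the sum of the logits. Our Claim 6 is a counterpart of the exploration property in \cite{rob}. The argument of \cite{aklm} rests on each step improving every state, which fails in games with simultaneous moves.

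For zero-sum games, Daskalakis et al.\ \cite{dfg} analyze projected policy gradient on two time scales. They use $\epsilon$-greedy exploration, and they bound the average error in terms of a distribution mismatch coefficient. The closest work with softmax policies is that of Zeng et al.\ \cite{zeng}, in which both players take gradient steps. It gives a last-iterate rate of $t^{-1/3}$ and needs entropy regularization, an initial distribution of full support, and regularized equilibria whose probabilities are bounded away from zero. Projected gradient steps against a worst-case model are studied for robust MDPs in \cite{whp}. Kitamura et al.\ \cite{kit} show that such objectives can have spurious local optima, and they prove a best-iterate rate of $t^{-1/4}$ under conditions that exclude them. Optimistic and mirror descent methods have strong guarantees with explicit constants \cite{wei,cen,drpmd}, but they change the update. To our knowledge, global convergence of the plain softmax gradient on the max-min objective has not been shown before, even for a uniform initial state.

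Our limit paths come from the differential inclusion method of stochastic approximation \cite{bhs,ddkl}. Its asynchronous version \cite{pl} requires every coordinate to receive a positive fraction of the updates, which we cannot assume. The rate proof uses a proximal envelope as in Davis \& Drusvyatskiy \cite{dd}, with Karmarkar's potential \cite{kar} in place of the squared distance. Its final step adapts last-iterate arguments from convex optimization \cite{sz,zg}.

\section{Preliminaries}

\subsection{Zero-Sum Discounted Stochastic Game}

A game consists of the following data. We write $\Delta(\cdot)$ for a probability simplex and $\|\cdot\|$ for the maximum norm. Inequalities between vectors are entrywise.
\begin{itemize}
\item \textbf{States and Actions:} finite sets $\cS$, $\cA^f$ and $\cA^g$. The agent $f$ maximizes and the opponent $g$ minimizes.
\item \textbf{Rewards:} the opponent pays $R(s,a,b)$ when the actions $a,b$ are chosen at $s$.
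\item \textbf{Transitions:} the next state has law $P(\cdot|s,a,b)$. We extend $P$ linearly to mixed actions.
\item \textbf{Discount Factor:} $\gamma\in(0,1)$.
\end{itemize}
The first state is drawn from an arbitrary $\rho\in\Delta(\cS)$, and $\rho_{\min}=\min_s\rho(s)$ may be zero.

\subsection{Strategies and State Value Functions}

Policies are stationary, so that $f=(f_s)\in\Delta(\cA^f)^{\cS}$ and $g=(g_s)\in\Delta(\cA^g)^{\cS}$. For $V\in\mathbb{R}^{\cS}$, let $M_s(V)$ be the matrix with entries
\[
M_s(V)_{a,b}=R(s,a,b)+\gamma\sum_{s'}P(s'|s,a,b)V(s').
\]
The expected discounted return $v^{f,g}$ is the unique solution of $v(s)=f_s^TM_s(v)g_s$, and $v^{f,g}(\rho)=\rho^Tv^{f,g}$. For $x\in\Delta(\cA^f)$ and nonempty $I\subseteq\cA^f$, put
\[
\phi_s(x,V)=\min_{y\in\Delta(\cA^g)}x^TM_s(V)y,\qquad \psi_{s,I}(V)=\max_{x\in\Delta(I)}\phi_s(x,V).
\]
Each map $\varphi$ of the form $\phi_s(x,\cdot)$ or $\psi_{s,I}$ satisfies
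\begin{equation}\label{mono}
\varphi(V)-\varphi(W)\ge\gamma\min_{s'}\big(V(s')-W(s')\big).
\end{equation}
A choice of one such map $\varphi_s$ for each state therefore defines a monotone $\gamma$-contraction. The system $V(s)=\varphi_s(V)$ has a unique solution, and any vector that satisfies it up to an error $r$ lies within $r/(1-\gamma)$ of that solution.

Against a fixed $f$, the opponent faces an MDP. Hence a single $g$ attains $V^f(s)=\min_gv^{f,g}(s)$ at all states, and
\begin{equation}\label{bell}
V^f(s)=\phi_s(f_s,V^f).
\end{equation}
In particular, $V^f$ is Lipschitz in $f$. Iterating the contraction gives the usual \emph{comparison principle}: if $\phi_s(f_s,W)\ge W(s)$ for all $s$, then $V^f(s)\ge\phi_s(f_s,W)$ for all $s$. The same holds with both inequalities reversed.

\subsection{Advantage Function and Policy Gradient}

Let $d^{f,g}(s)=\sum_{k\ge0}\gamma^k\Pr(s_k=s)$ with $s_0\sim\rho$. Then $d^{f,g}\ge\rho$ and $\sum_sd^{f,g}(s)=1/(1-\gamma)$. The advantage function is $A^{f,g}(s,a)=(M_s(v^{f,g})g_s)_a-v^{f,g}(s)$. The performance difference lemma \cite{kl} states that, for every policy $p$ of the agent,
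\begin{equation}\label{pdl}
v^{p,g}(\rho)-v^{f,g}(\rho)=\sum_sd^{p,g}(s)\sum_ap(a|s)A^{f,g}(s,a).
\end{equation}
The softmax policy with logits $\theta$ is $f(a|s)=e^{\theta_{s,a}}/\sum_{a'}e^{\theta_{s,a'}}$. The Jacobian of $\theta_s\mapsto f_s$ is the symmetric matrix $J(f_s)$, where $J(x)=\operatorname{diag}(x)-xx^T$. The policy gradient theorem (see \cite{aklm}) gives
\begin{equation}\label{pg}
\nabla_{\theta_s}v^{f,g}(\rho)=d^{f,g}(s)J(f_s)M_s(v^{f,g})g_s=\Big(d^{f,g}(s)f(a|s)A^{f,g}(s,a)\Big)_{a\in\cA^f}.
\end{equation}
The entries of this vector sum to zero.

\subsection{Nash Equilibrium and the Max-Min Objective}

The training objective and its error are
\[
F(f)=\min_gv^{f,g}(\rho)=\rho^TV^f,\qquad \Gamma(f)=\max F-F(f).
\]
A pair $(f,g)$ is a Nash Equilibrium of the game started from $\rho$ if $\max_pv^{p,g}(\rho)=F(f)$. By Shapley's theorem \cite{shap}, some policy $f^*$ attains $v^*(s)=\max_fV^f(s)$ at all states. If $\rho_{\min}>0$, then every maximizer of $F$ does so.

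We record a classical strategy improvement step in the style of \cite{hk}. Given $f$ and such an $f^*$, let $s$ maximize $v^*(s)-V^f(s)$. By \eqref{mono},
\[
\phi_s(f^*_s,V^f)\ge V^f(s)+(1-\gamma)\|v^*-V^f\|.
\]
For $\lambda\in[0,1]$, let $f^\lambda$ agree with $f$ except that $f^\lambda_s=(1-\lambda)f_s+\lambda f^*_s$. Concavity of $\phi_s$ in $x$ and the comparison principle yield
\begin{equation}\label{improve}
\Gamma(f^\lambda)\le(1-c_0\lambda)\,\Gamma(f),\qquad c_0=(1-\gamma)\rho_{\min}.
\end{equation}
For uniform $\rho$, this is a quantitative form of Proposition 1 of \cite{wk}.

That proposition does not extend to $\rho_{\min}=0$, as a standard example shows. Let play start at a state where the agent can either collect $1$ or move to a second state. There it can collect either $0$ or $2/\gamma$. After collecting, it enters an absorbing state with zero reward. The policy that chooses $1$ and $0$ is a local maximizer with $F=1$, while $\max F=2$.

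\section{Solving for Nash Equilibrium with Softmax Policies}

\subsection{Algorithm}

Algorithm 1 is a tabular version of the adversarial training in \cite{wk}, with a plain policy gradient step in place of their clipped one. We abbreviate $V_t=V^{f_t}$, $d_t=d^{f_t,g_t}$ and $A_t=A^{f_t,g_t}$. The opponent may choose $g_t$ in any way, and we measure its accuracy by
\[
\epsilon_t=\|v^{f_t,g_t}-V_t\|.
\]
The term $\zeta_t$ is the error in the gradient step. The average $\bar g_t$ is only an output and does not influence the training.

\begin{algorithm}[ht]
\caption{Adversarial Training with a Softmax Policy}
\begin{algorithmic}[1]
\Require Initial logits $\theta_1$; step sizes $\eta_t>0$.
\For{$t=1,2,\ldots$}
\State Let $f_t$ be the softmax policy with logits $\theta_t$.
\State Obtain an approximate best response $g_t$ to $f_t$. \Comment{$g$ step}
\State $\theta_{t+1,s,a}\leftarrow\theta_{t,s,a}+\eta_td_t(s)f_t(a|s)A_t(s,a)+\zeta_{t,s,a}$ \Comment{$f$ step}
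\State $\beta_{t,s}\leftarrow\eta_td_t(s)\big/\sum_ae^{\theta_{t,s,a}}$ and $\tau_{t+1,s}\leftarrow\sum_{k\le t}\beta_{k,s}$
\State $\bar g_{t+1,s}\leftarrow\sum_{k\le t}\beta_{k,s}g_{k,s}\big/\tau_{t+1,s}$ (arbitrary if $\tau_{t+1,s}=0$)
\EndFor
\end{algorithmic}
\end{algorithm}

One sweep of value iteration per step is enough for the opponent. It can keep a vector $\hat V_t$, choose $g_{t,s}$ to attain $\phi_s(f_{t,s},\hat V_t)$, and set $\hat V_{t+1}(s)=\phi_s(f_{t,s},\hat V_t)$. By contraction, $\epsilon_t\le2\|\hat V_t-V_t\|/(1-\gamma)$ and
\[
\|\hat V_{t+1}-V_{t+1}\|\le\gamma\|\hat V_t-V_t\|+O(\eta_t+\|\zeta_t\|).
\]
Thus $\epsilon_t\to0$ whenever $\eta_t\to0$ and $\zeta_t\to0$. If $\zeta_t=0$ and $\eta_t=O(t^{-1/2})$, then $\epsilon_t=O(t^{-1/2})$.

\subsection{Analysis}

\textbf{Theorem 1:} For every game there is a function $\omega$, with $\omega(\epsilon)\to0$ as $\epsilon\downarrow0$, such that the following holds for all $\rho$, all $\theta_1$ and all $\epsilon\in(0,1]$. Suppose that $\sum_t\eta_t=\infty$, that the series $\sum_t\zeta_t$ converges, and that $\max(\eta_t,\epsilon_t)\le\epsilon$ for all large $t$. Then
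\[
\limsup_{t\to\infty}\Big(\max_fv^{f,\bar g_t}(\rho)-\min_gv^{f_t,g}(\rho)\Big)\le\omega(\epsilon).
\]
In particular, if $\eta_t\to0$ and $\epsilon_t\to0$, then $F(f_t)\to\max F$, and every limit point of $(f_t,\bar g_t)$ is a Nash Equilibrium of the game started from $\rho$.

\begin{proof}
Claims 1--4 show that $V_t$ eventually oscillates very little. Claims 5 and 6 then show that $\bar g_t$ holds every policy of the agent to about this value. Constants written as $C$ or $O(\cdot)$ depend only on the game.

We first study paths on which each state has its own arbitrary step sizes. An \emph{$\varepsilon$-path} is a finite sequence of policies $x_0,\ldots,x_N$ of the agent, with numbers $\alpha_{t,s}\in[0,\varepsilon]$ and mixed actions $y_{t,s}\in\Delta(\cA^g)$ for $t<N$. Writing $V_t=V^{x_t}$ for its \emph{values}, we require, for all $s$, all $t<N$ and all $k\le l$,
\begin{gather}
x_{t,s}^TM_s(V_t)y_{t,s}\le V_t(s)+\varepsilon,\label{pa}\\
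\Big\|x_{l,s}-x_{k,s}-\sum_{t=k}^{l-1}\alpha_{t,s}J(x_{t,s})^2M_s(V_t)y_{t,s}\Big\|\le\varepsilon\Big(1+\sum_{t=k}^{l-1}\alpha_{t,s}\Big).\label{pb}
\end{gather}
A segment of an $\varepsilon$-path is again an $\varepsilon$-path. For $\varepsilon\le1$, condition \eqref{pb} implies
\begin{equation}\label{lip}
\|x_{l,s}-x_{k,s}\|\le\varepsilon+C\sum_{t=k}^{l-1}\alpha_{t,s},
\end{equation}
so a single step changes the policy and its value by $O(\varepsilon)$.

The \emph{drop} of a path is $\max_{k\le l}\max_s(V_k(s)-V_l(s))$. A \emph{fine sequence} is a sequence of $\varepsilon_n$-paths with $\varepsilon_n\to0$, and we mark the data of its $n$-th path by a superscript $n$. The lengths of the paths are unrestricted. A set $U\subseteq\mathbb{R}^{\cS}$ is \emph{safe} if the drops tend to zero along every fine sequence with values in $U$. Equivalently, for each $\delta>0$ there is an $\varepsilon>0$ such that all $\varepsilon$-paths with values in $U$ have drop at most $\delta$.

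\medskip
\textbf{Claim 1:} A compact set $U$ is safe if each of its points has a safe neighborhood.

\begin{proof}
By compactness, there are $r>0$ and finitely many safe sets such that each ball of radius $2r$ centered in $U$ lies in one of them. Take a fine sequence with values in $U$. Starting from time $0$, cut each path whenever its value first reaches distance at least $r$ from the value at the previous cut. For large $n$, each piece stays in one of these balls. Hence all pieces have drop at most some $\delta_n\to0$.

On each piece except the last, some coordinate changes by at least $r$ between the endpoints. Once $\delta_n<r$, this change is an increase, so $\sum_sV_t(s)$ rises by at least $r-|\cS|\delta_n$ on that piece. Since this sum is bounded, the number of pieces is bounded for large $n$. The drop of the whole path is at most that number times $\delta_n$.
\end{proof}

The next claim describes limits of fine sequences. For nonempty $L\subseteq\cS$, define the \emph{$L$-clock} by $\sigma^n_t=\sum_{k<t}\sum_{s\in L}\alpha^n_{k,s}$. Suppose that its final readings are bounded. We pass to a subsequence along which they converge to some $\ell$. By \eqref{lip} and the Arzel\`a--Ascoli argument, a further subsequence has a Lipschitz \emph{limit path} $X:[0,\ell]\to\Delta(\cA^f)^L$, in the sense that
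\[
x^n_{t_n,s}\to X_s(u)\quad\text{for all }s\in L\text{ whenever }\sigma^n_{t_n}\to u.
\]

\textbf{Claim 2:} Let $X$ be differentiable at $u\in(0,\ell)$, and let $W\in\mathbb{R}^{\cS}$ satisfy
\begin{equation}\label{star}
\lim_{h\downarrow0}\,\limsup_{n\to\infty}\,\max\big\{\|V^n_t-W\|:|\sigma^n_t-u|\le h\big\}=0.
\end{equation}
Then there are $c\in\Delta(L)$ and $y_s\in\Delta(\cA^g)$ such that, for $s\in L$,
\[
X_s'(u)=c_sJ(X_s(u))^2M_s(W)y_s,\qquad X_s(u)^TM_s(W)y_s=W(s).
\]

\begin{proof}
Passing to the limit in \eqref{bell} gives $\phi_s(X_s(u),W)=W(s)$ for $s\in L$. For small $h>0$, put $z^n_s(h)=h^{-1}\sum_t\alpha^n_{t,s}y^n_{t,s}$, where the sum is over the times with $u\le\sigma^n_t<u+h$. These vectors are nonnegative, and their total mass over $s\in L$ tends to $1$. Let $(z_s(h))_{s\in L}$ be a limit point as $n\to\infty$. At the times in the sum, $x^n_{t,s}$ is within $Ch+o(1)$ of $X_s(u)$. Hence \eqref{pa}, \eqref{pb} and \eqref{star} give, as $h\downarrow0$,
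\begin{gather*}
\frac{X_s(u+h)-X_s(u)}{h}=J(X_s(u))^2M_s(W)z_s(h)+o(1),\\
X_s(u)^TM_s(W)z_s(h)\le W(s)\,\mathbf{1}^Tz_s(h)+o(1).
\end{gather*}
Let $(z_s)$ be a limit point as $h\downarrow0$, and put $c_s=\mathbf{1}^Tz_s$. If $c_s>0$, take $y_s=z_s/c_s$. Otherwise take any $y_s$ that attains $\phi_s(X_s(u),W)$. In both cases $X_s(u)^TM_s(W)y_s\le W(s)$, and equality holds because $W(s)$ is the minimum over $y$.
\end{proof}

\textbf{Claim 3:} Every $W\in\mathbb{R}^{\cS}$ has a safe neighborhood.

\begin{proof}
Define the \emph{pattern} of a vector $V$ by $\cP(V)=\{(s,I):\psi_{s,I}(V)=V(s)\}$. We use strong induction on $|\cP(W)|$. Let $K$ be the set of states that occur in $\cP(W)$, and let $L=\cS\setminus K$. The idea is that the states in $L$ can be trained only for a bounded time near $W$. The states in $K$ may be trained indefinitely, but their values are determined by the other states as long as the pattern persists.

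\emph{Step 1: the $L$-clock is bounded.} We show that there is an $r_0>0$ such that every $r_0$-path with values within $r_0$ of $W$ has $\sum_t\alpha_{t,s}\le1$ for all $s\in L$.

Otherwise, there are $s\in L$ and a fine sequence whose values tend uniformly to $W$ and whose $\{s\}$-clocks exceed $1$. Truncate the paths so that the final readings tend to $1$, and take a limit path $X_s$. Then \eqref{star} holds at every $u\in(0,1)$, and $\phi_s(X_s(\cdot),W)\equiv W(s)$ by \eqref{bell}. Apply Claim 2 at a point $u$ of differentiability, where $c_s=1$. The function $X_s(\cdot)^TM_s(W)y_s$ is at least $W(s)$, with equality at $u$. Its derivative at $u$ therefore vanishes, that is,
\[
\|J(X_s(u))M_s(W)y_s\|_2^2=0.
\]
This means that $(M_s(W)y_s)_a=W(s)$ for all $a$ in the support $I$ of $X_s(u)$. Now $y_s$ shows that $\psi_{s,I}(W)\le W(s)$, and $X_s(u)$ shows the reverse inequality. Thus $s\in K$, a contradiction.

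\emph{Step 2: marked times.} Let $U$ be a closed ball around $W$, of radius at most $r_0$, on which $\cP(V)\subseteq\cP(W)$. Such a ball exists by continuity. We prove that $U$ is safe.

The set $\Sigma=\{V\in U:\cP(V)=\cP(W)\}$ is compact and contains $W$. All other points of $U$ have smaller patterns. By the induction hypothesis and Claim 1, the set
\[
U_r=\{V\in U:\dist(V,\Sigma)\ge r\}
\]
is safe for every $r>0$. When $\cP(W)=\emptyset$, this set is empty, so the base case is included.

For each $s\in K$, fix $I_s$ with $(s,I_s)\in\cP(W)$. For $x_L\in\Delta(\cA^f)^L$, let $G(x_L)$ be the solution of
\[
V(s)=\psi_{s,I_s}(V)\quad(s\in K),\qquad V(s)=\phi_s(x_s,V)\quad(s\in L).
\]
The map $G$ is Lipschitz. For any policy $x$ with restriction $x_L$, the vector $V^x$ satisfies the equations for $L$ exactly and those for $K$ up to $2\dist(V^x,\Sigma)$. Therefore
\begin{equation}\label{G}
\|V^x-G(x_L)\|\le\frac{2\dist(V^x,\Sigma)}{1-\gamma}.
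\end{equation}

Suppose that $U$ is not safe. After taking segments and a subsequence, we obtain $\delta>0$, a state $s_*$, and a fine sequence with values in $U$ in which the value at $s_*$ falls by at least $\delta$ from the start to the end of each path. Choose $r_n\to0$ so slowly that, for large $n$, every $\varepsilon_n$-path with values in $U_{r_n}$ has drop at most $r_n$. Call a time $t$ of the $n$-th path \emph{marked} if $\dist(V^n_t,\Sigma)<r_n$. The following two facts hold uniformly as $n\to\infty$.
\begin{itemize}
\item[(i)] At marked times, $V^n_t=G(x^n_{t,L})+o(1)$, by \eqref{G}.
\item[(ii)] A segment with no marked time in its interior has drop at most $r_n+O(\varepsilon_n)=o(1)$.
\end{itemize}
By (ii), marked times exist for large $n$. We trim each path to run from its first marked time to its last one, and the fall at $s_*$ is still at least $\delta-o(1)$. If $L=\emptyset$, then $G$ is constant, which contradicts (i).

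Let $L\ne\emptyset$. By Step 1, we may take a limit path $X$ for the $L$-clock. The function $\Psi=G\circ X$ is Lipschitz on $[0,\ell]$, and (i) gives
\begin{equation}\label{fall}
\Psi_{s_*}(0)-\Psi_{s_*}(\ell)\ge\delta.
\end{equation}
Along a further subsequence, the sets of clock readings at marked times converge in the Hausdorff metric to a closed set $E\subseteq[0,\ell]$. This set contains $0$ and $\ell$.

\emph{Step 3: the gaps of $E$.} Let $(u_1,u_2)$ be a component of $[0,\ell]\setminus E$. Consider the last marked time with reading at most $(u_1+u_2)/2$, and the next marked time. Their readings tend to $u_1$ and $u_2$. By (i) and (ii), $\Psi(u_2)\ge\Psi(u_1)$.

\emph{Step 4: the points of $E$.} Almost every $u\in E$ is a limit of points of $E$ from both sides and is a point of differentiability of $X$ and $\Psi$. Fix such a $u$. We first verify \eqref{star} with $\Psi(u)$ in place of $W$.

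Take $u_1<u<u_2$ in $E$, and let $h<\min(u-u_1,u_2-u)$. For a time $t$ with $|\sigma^n_t-u|\le h$, let $t^-\le t\le t^+$ be the nearest marked times. Their readings lie in $[u_1-o(1),u_2+o(1)]$, and (ii) gives
\[
V^n_{t^-}-o(1)\le V^n_t\le V^n_{t^+}+o(1).
\]
By (i), both bounds are within $C(u_2-u_1)+o(1)$ of $\Psi(u)$. Since $u_2-u_1$ can be arbitrarily small, \eqref{star} follows.

Let $c_s,y_s$ be given by Claim 2. For $s\in L$, the definition of $G$ shows that the function $X_s(\cdot)^TM_s(\Psi(\cdot))y_s-\Psi_s(\cdot)$ is nonnegative. It vanishes at $u$, and so does its derivative. Hence
\[
\Psi_s'(u)=c_s\|J(X_s(u))M_s(\Psi(u))y_s\|_2^2+\gamma\sum_{s'}P(s'|s,X_s(u),y_s)\Psi'_{s'}(u)\ge\gamma\min_{s'}\Psi'_{s'}(u).
\]
For $s\in K$ we have $\Psi_s=\psi_{s,I_s}(\Psi)$ identically, and \eqref{mono} gives the same lower bound on $\Psi'_s(u)$. Taking the minimum over all $s$ and using $\gamma<1$, we obtain $\Psi'(u)\ge0$.

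Since $\Psi$ is Lipschitz, $\Psi(\ell)-\Psi(0)$ equals $\int_E\Psi'$ plus the sum of the increments over the gaps of $E$. Steps 3 and 4 show that this vector is nonnegative, which contradicts \eqref{fall}.
\end{proof}

All vectors $V^f$ lie in one compact cube, and this cube is safe by Claims 1 and 3. If $D(\varepsilon)$ denotes the supremum of the drops of all $\varepsilon$-paths, we conclude that
\begin{equation}\label{D}
D(\varepsilon)\to0\quad\text{as }\varepsilon\downarrow0.
\end{equation}

We now return to Algorithm 1. Put $\alpha_{t,s}=\eta_td_t(s)$, $\xi_t=\sum_{k\ge t}\zeta_k$ and $\tilde\theta_t=\theta_t+\xi_t$. Then $\xi_t\to0$ and
\begin{equation}\label{tilde}
\tilde\theta_{t+1,s,a}=\tilde\theta_{t,s,a}+\alpha_{t,s}f_t(a|s)A_t(s,a).
\end{equation}
Fix $t_0$ such that $\eta_t$, $\epsilon_t$ and $\|\xi_t\|$ are at most $\epsilon$ for $t\ge t_0$. Let $\underline V=\liminf_tV_t$, taken entrywise.

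\medskip
\textbf{Claim 4:} We have $\limsup_t\|v^{f_t,g_t}-\underline V\|\le D(C\epsilon)+\epsilon$.

\begin{proof}
Let $\tilde f_t$ be the softmax policy with logits $\tilde\theta_t$. For $t\ge t_0$ we have $\|\tilde f_t-f_t\|=O(\epsilon)$. The softmax map has bounded second derivatives, so \eqref{pg} and \eqref{tilde} give
\[
\tilde f_{t+1,s}-\tilde f_{t,s}=\alpha_{t,s}\big(J(f_{t,s})^2M_s(V_t)g_{t,s}+O(\epsilon)\big).
\]
Summing over $t$ yields \eqref{pb} with $x_t=f_t$, $y_t=g_t$ and $\varepsilon=C\epsilon$. Condition \eqref{pa} holds because $V_t\le v^{f_t,g_t}$ implies
\[
f_{t,s}^TM_s(V_t)g_{t,s}\le v^{f_t,g_t}(s)\le V_t(s)+\epsilon.
\]
Thus every finite segment of the run after $t_0$ is a $C\epsilon$-path. It follows that $\underline V(s)\ge V_t(s)-D(C\epsilon)$ for all $s$ and all $t\ge t_0$. Together with $\epsilon_t\le\epsilon$, this proves the claim.
\end{proof}

Let $\cS_\infty=\{s:\sum_t\alpha_{t,s}=\infty\}$. This set contains the support of $\rho$. It need not contain all reachable states, since the opponent may avoid some of them.

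\medskip
\textbf{Claim 5:} For $s\in\cS_\infty$ we have $\tau_{t,s}\to\infty$ and, for every action $a$,
\[
\limsup_{t\to\infty}\frac1{\tau_{t,s}}\sum_{k<t}\beta_{k,s}A_k(s,a)\le C\epsilon.
\]

\begin{proof}
Fix $s$ and put $w_{t,a}=\exp(-\tilde\theta_{t,s,a})$. The definition of $\beta_{t,s}$ gives
\begin{equation}\label{ident}
\alpha_{t,s}f_t(a|s)\,w_{t,a}=\beta_{t,s}e^{-\xi_{t,s,a}}.
\end{equation}
We exponentiate \eqref{tilde} and use $e^{-z}=1-z+O(z^2)$ for bounded $z$. For $t\ge t_0$ this yields
\begin{equation}\label{w}
w_{t+1,a}=w_{t,a}-\beta_{t,s}\big(A_t(s,a)+O(\epsilon)\big).
\end{equation}
In particular, $w_{t,a}\le w_{t_0,a}+C\tau_{t,s}$.

Suppose that $\tau_{t,s}$ is bounded. Then every $w_{t,a}$ is bounded above. The product $\prod_aw_{t,a}$ is constant, because the entries of \eqref{pg} sum to zero. Hence every $w_{t,a}$ is also bounded away from zero, and the logits $\theta_{t,s}$ are bounded. It follows that $\alpha_{t,s}$ is at most a fixed multiple of $\beta_{t,s}$, contrary to $s\in\cS_\infty$. Thus $\tau_{t,s}\to\infty$. For the second assertion, sum \eqref{w} from $t_0$, use $w_{t,a}>0$, and divide by $\tau_{t,s}$.
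\end{proof}

\textbf{Claim 6:} For $s\in\cS_\infty$, $s'\notin\cS_\infty$ and every action $a$, we have $P(s'|s,a,\bar g_{t,s})\to0$.

\begin{proof}
By \eqref{ident} and the upper bound on $w_{t,a}$, there is a $c>0$, depending on the run, such that $\alpha_{t,s}f_t(a|s)\ge c\beta_{t,s}/(1+\tau_{t,s})$ for $t\ge t_0$. The definition of $d_t$ gives
\[
\alpha_{t,s'}\ge\gamma\,\alpha_{t,s}f_t(a|s)P(s'|s,a,g_{t,s}).
\]
The left side is summable, so
\[
\sum_t\frac{\beta_{t,s}P(s'|s,a,g_{t,s})}{1+\tau_{t,s}}<\infty.
\]
The denominators increase to infinity. By Kronecker's lemma, $\sum_{k<t}\beta_{k,s}P(s'|s,a,g_{k,s})=o(\tau_{t,s})$. This is the claim, since $P$ is linear in the opponent's action.
\end{proof}

To finish, let $\bar g$ be any limit point of $\bar g_t$. Claims 4 and 5 give
\[
(M_s(\underline V)\bar g_s)_a\le\underline V(s)+2D(C\epsilon)+C\epsilon\qquad\text{for all }s\in\cS_\infty,\ a\in\cA^f.
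\]
By Claim 6, play against $\bar g$ that starts in $\cS_\infty$ stays there, whatever the agent does. We may therefore iterate this inequality under any policy $f$, and we obtain
\[
v^{f,\bar g}(\rho)\le\rho^T\underline V+\omega(\epsilon),\qquad\omega(\epsilon)=\frac{2D(C\epsilon)+C\epsilon}{1-\gamma}.
\]
The function $g\mapsto\max_fv^{f,g}(\rho)$ is continuous, and $\liminf_tF(f_t)\ge\rho^T\underline V$. This proves the bound, and $\omega(\epsilon)\to0$ by \eqref{D}. The last assertion of the theorem follows by letting $\epsilon\downarrow0$, since $\max_fv^{f,g}(\rho)\ge\max F$ for every $g$.
\end{proof}

The theorem holds along each run separately, so it applies directly to sampled gradients. Consider one episode played by $(f_t,g_t)$ from $\rho$ and stopped with probability $1-\gamma$ after each stage. The REINFORCE estimate \cite{will} is
\[
\hat\nabla_t=\Big(\sum_kR(s_k,a_k,b_k)\Big)\sum_k\nabla_\theta\log f_t(a_k|s_k).
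\]

\textbf{Corollary:} Let $\theta_{t+1}=\theta_t+\eta_t\hat\nabla_t$, where the step sizes are deterministic with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$. Suppose that $g_t$ is chosen before episode $t$ and that $\epsilon_t\to0$ almost surely. Then $F(f_t)\to\max F$ almost surely, for every $\rho$ and $\theta_1$.

\begin{proof}
Given the past and $g_t$, the estimate $\hat\nabla_t$ has mean \eqref{pg}. Its norm is at most a constant times the squared length of the episode, so its second moment is uniformly bounded. The partial sums of the errors $\zeta_t$ thus form a martingale that is bounded in $L^2$. They converge almost surely, and Theorem 1 applies.
\end{proof}

\section{Rate of Convergence}

\subsection{Upper Bound}

In this section the gradients are exact, that is, $\zeta_t=0$.

\medskip
\textbf{Theorem 2:} Let $\rho_{\min}>0$, let $\eta_t=\eta/\sqrt t$ for any $\eta>0$, and let $\epsilon_t=O(t^{-1/2})$. Then, from every $\theta_1$,
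\[
\max F-F(f_t)=O\Big(\frac{\log t}{\sqrt t}\Big),
\]
where the implied constant may depend on the run.

\begin{proof}
Constants may now also depend on $\rho$, on $\eta$ and on $\sup_t\sqrt t\,\epsilon_t$. Let $n=|\cA^f|$. For policies $p,f$ with positive entries, define
\[
\cB(p,f)=\sum_s\bigg[\log\Big(\frac1n\sum_a\frac{p(a|s)}{f(a|s)}\Big)-\frac1n\sum_a\log\frac{p(a|s)}{f(a|s)}\bigg].
\]
Each summand compares the arithmetic and geometric means of the ratios $p(a|s)/f(a|s)$. It depends only on the normalized vector of ratios. It is nonnegative, vanishes only when the ratios are equal, and tends to infinity when a normalized ratio tends to zero. At each state, the smallest ratio is at most $1$ and the largest is at least $1$. Hence all ratios tend to $1$ uniformly as $\cB(p,f)\to0$.

For $m>0$, put
\[
H(m,f)=\min_p\big\{m\Gamma(p)+\cB(p,f)\big\}.
\]
The minimum is attained, $H$ is nondecreasing in $m$, and $H(m,f)\le m\Gamma(f)$.

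\medskip
\textbf{Claim 7:} There are $h\in(0,1]$ and $C$, independent of $m$ and $t$, with the following property. If $H(m,f_t)\le h$ and $p$ attains $H(m,f_t)$, then
\[
\cB(p,f_{t+1})\le\cB(p,f_t)-\frac{\eta_t}{2n}\big(\Gamma(f_t)-\Gamma(p)\big)+\frac Ct.
\]

\begin{proof}
We first show that $V^p\ge V_t$. Suppose that $\phi_s(f_{t,s},V^p)>V^p(s)$ at some state. Replacing $p_s$ by $f_{t,s}$ then strictly decreases $\Gamma$, by the comparison principle and $\rho(s)>0$, and it does not increase $\cB$. This contradicts the choice of $p$. Hence $\phi_s(f_{t,s},V^p)\le V^p(s)$ for all $s$, and the comparison principle gives $V_t\le V^p$.

Put $\delta=\Gamma(f_t)-\Gamma(p)=\rho^T(V^p-V_t)$. We have just shown that $\delta\ge0$ and $\|V^p-V_t\|\le\delta/\rho_{\min}$. Let $q_s=\sum_ap(a|s)A_t(s,a)$. By \eqref{mono} and \eqref{pdl},
\begin{equation}\label{q}
q_s\ge\phi_s(p_s,V_t)-V_t(s)-\epsilon_t\ge-\frac{\delta}{\rho_{\min}}-\epsilon_t,\qquad\sum_sd^{p,g_t}(s)q_s\ge\delta-\epsilon_t.
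\end{equation}

As a function of the logits of $f$, the summand of $\cB(p,f)$ at $s$ equals
\[
\log\sum_ap(a|s)e^{-\theta_{s,a}}+\frac1n\sum_a\theta_{s,a}
\]
up to a constant. Its Hessian has spectral norm at most $1$, and the second term is unchanged by the update. Taylor's theorem and \eqref{pg} give
\begin{equation}\label{taylor}
\cB(p,f_{t+1})\le\cB(p,f_t)-\frac{\eta_t}{n}\sum_s\hat d(s)q_s+C\eta_t^2,\qquad\hat d(s)=\frac{n\,d_t(s)}{\sum_ap(a|s)/f_t(a|s)}.
\end{equation}

Let $\kappa=c_0/8$, with $c_0$ as in \eqref{improve}. The occupancy $d^{f,g}(s)$ is at least $\rho_{\min}$ and is uniformly continuous in $(f,g)$. Since $\cB(p,f_t)\le h$, a small enough $h$ ensures that $|\hat d(s)/d^{p,g_t}(s)-1|\le\kappa$ for all $s$. Then \eqref{q} yields
\begin{align*}
\sum_s\hat d(s)q_s&\ge(1-\kappa)\sum_sd^{p,g_t}(s)q_s-2\kappa\sum_sd^{p,g_t}(s)\max(-q_s,0)\\
&\ge(1-\kappa)(\delta-\epsilon_t)-\frac{2\kappa}{1-\gamma}\Big(\frac\delta{\rho_{\min}}+\epsilon_t\Big)\ \ge\ \frac\delta2-2\epsilon_t.
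\end{align*}
Substituting this into \eqref{taylor} proves the claim.
\end{proof}

\textbf{Claim 8:} There is a $\Gamma_0>0$ such that, if $\Gamma(f)\le\Gamma_0$, $H(m,f)\le1$ and $p$ attains $H(m,f)$, then
\[
m\big(\Gamma(f)-\Gamma(p)\big)\ge\cB(p,f)+\frac{c_0^2}{4}H(m,f)^2.
\]

\begin{proof}
The policies $f$ with $f\ge f^*/2$ for some maximizer $f^*$ form a neighborhood of the set of maximizers. By compactness, this neighborhood contains $\{\Gamma\le\Gamma_0\}$ for some $\Gamma_0>0$. Take such an $f^*$, and take $f^\lambda$ as in \eqref{improve} with $\lambda\le1/2$. The ratios $f^\lambda(a|s)/f(a|s)$ lie in $[1-\lambda,1+\lambda]$ at one state and equal $1$ elsewhere. Since $r-r^2\le\log(1+r)\le r$ for $|r|\le1/2$, we have $\cB(f^\lambda,f)\le\lambda^2$.

Write $H=H(m,f)$. Using $f^\lambda$ in the definition of $H$ gives
\[
m\Gamma(f)-H\ge c_0\lambda\,m\Gamma(f)-\lambda^2\ge c_0\lambda H-\lambda^2.
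\]
Choose $\lambda=c_0H/2$, and substitute $H=m\Gamma(p)+\cB(p,f)$ on the left.
\end{proof}

We apply these claims twice, first with increasing and then with decreasing weights $m$.

Let $H_t=H(\mu\sqrt t,f_t)$, where $\mu>0$ is chosen below. Suppose that $H_t\le h$ and $\Gamma(f_t)\le\Gamma_0$. We use a minimizer for $H_t$ as a candidate for $H_{t+1}$. The increase in the weight costs at most $H_t/(2t)$, so Claims 7 and 8 give
\begin{equation}\label{rec}
H_{t+1}\le H_t+\frac1t\Big(C_1-\frac{c_1}{\mu}H_t^2\Big),
\end{equation}
where $c_1,C_1>0$ do not depend on $\mu$. By Theorem 1, there is a $t_1\ge2C_1/h$ such that $\Gamma(f_t)\le\Gamma_0$ for all $t\ge t_1$. Choose $\mu$ so small that $\mu\sqrt{t_1}\,\Gamma_0\le h$ and $c_1h^2\ge4\mu C_1$. Then $H_{t_1}\le h$. For $t\ge t_1$, inequality \eqref{rec} gives $H_{t+1}\le h$ if $H_t\le h/2$, and it gives $H_{t+1}\le H_t$ if $h/2\le H_t\le h$. By induction,
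\begin{equation}\label{barrier}
H(\mu\sqrt t,f_t)\le h\qquad\text{for all }t\ge t_1.
\end{equation}

Now fix $T\ge2t_1$. Put $k=\lceil T/2\rceil$, $\nu=\min(\mu/2,\eta/(2n))$, and
\[
m_t=\frac{\nu(T+1-t)}{\sqrt T},\qquad e_t=\frac{H(m_t,f_t)}{m_t}\qquad(k\le t\le T).
\]
Since $m_t\le\mu\sqrt t$, inequality \eqref{barrier} gives $H(m_t,f_t)\le h$. In particular, $e_k\le2h/(\nu\sqrt T)$. Let $p$ attain $H(m_t,f_t)$. As $\eta_t/(2n)\ge\nu/\sqrt T$, Claim 7 gives
\begin{equation}\label{last}
0\le\cB(p,f_{t+1})\le\cB(p,f_t)-\frac\nu{\sqrt T}\big(\Gamma(f_t)-\Gamma(p)\big)+\frac CT.
\end{equation}
For $t<T$, Claim 8 bounds the right side by $(m_{t+1}/m_t)\cB(p,f_t)+C/T$. Hence
\[
e_{t+1}\le\Gamma(p)+\frac{\cB(p,f_{t+1})}{m_{t+1}}\le e_t+\frac{C}{\nu\sqrt T\,(T-t)}.
\]
Summing over $t$ shows that $e_T=O(\log T/\sqrt T)$. Finally, for $t=T$ we divide \eqref{last} by $m_T=\nu/\sqrt T$ and obtain $\Gamma(f_T)\le e_T+C/(\nu\sqrt T)$. This proves the theorem.
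\end{proof}

\subsection{Lower Bound}

The exponent $1/2$ comes from a conflict between two tasks. The steps must be small to keep a mixed strategy balanced, and they must be large to eliminate a bad action. Both tasks appear in the game with one state and reward matrix
\[
R=\begin{pmatrix}1&-1\\-1&1\\-1&-1\end{pmatrix}.
\]

\textbf{Proposition 3:} In this game, let each $g_t$ be an exact pure best response. For every $\theta_1$ and every sequence of positive step sizes, $\limsup_t\sqrt t\,\Gamma(f_t)>0$.

\begin{proof}
Write $f_t=(x_1,x_2,x_3)$. The value of the game is $0$, and $(1-\gamma)\Gamma(f_t)=|x_1-x_2|+x_3$. Suppose that $\Gamma(f_t)=o(t^{-1/2})$. Then $f_t\to(1/2,1/2,0)$ and $\theta_{t,1}-\theta_{t,2}=o(t^{-1/2})$. By \eqref{pg}, a step against a pure response changes $\theta_{t,1}-\theta_{t,2}$ by $\pm\eta_t(1+o(1))/(1-\gamma)$. Hence $\eta_t=o(t^{-1/2})$.

Put
\[
z_t=\frac{\sqrt{x_1x_2}}{x_3}=\exp\Big(\frac{\theta_{t,1}+\theta_{t,2}}2-\theta_{t,3}\Big).
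\]
Our assumption gives $z_t/\sqrt t\to\infty$. The sum of the logits is conserved, so
\[
\log\frac{z_{t+1}}{z_t}=-\frac32(\theta_{t+1,3}-\theta_{t,3})\le C\eta_tx_3\le\frac{C\eta_t}{z_t}.
\]
For large $t$, this implies $z_{t+1}\le z_t+2C\eta_t$. Therefore $z_t=o(\sqrt t)$, a contradiction.
\end{proof}

\section{Conclusion and Future Work}

Wang and Klabjan supported adversarial training by a property of its objective under a uniform initial state. We have shown that, with tabular softmax policies, the training converges to a global maximum under every initial distribution and produces equilibrium strategies for both players. With full support and exact gradients, its last iterate has error $O(t^{-1/2}\log t)$, and the exponent cannot be improved.

Several questions remain. The function $\omega$ and the constant in Theorem 2 come from compactness and are not explicit. In view of \cite{lwcc}, we do not expect this constant to be polynomial in the size of the game. We have no rate for sampled gradients or for $\rho_{\min}=0$, and we do not know whether the logarithm is necessary. Our opponent must become accurate at every state, which is stronger than becoming accurate in expectation from $\rho$. Finally, the proofs use separate logits for each state, so they do not cover the neural network policies used in the experiments of \cite{wk}.

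\end{document}
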